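\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\bb}{\mathbf}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vPhi}{\mathbf{\Phi}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\size}{size}

\title{Reusing the Random Signs of a\\ Kronecker Fast Johnson-Lindenstrauss Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kronecker fast Johnson-Lindenstrauss transform (KFJLT) was designed for fitting the CP tensor decomposition by alternating least squares. The resulting algorithm, CPRAND-MIX, mixes the tensor once and afterwards redraws only the sampled rows. Its least squares problems therefore depend on the random signs, whereas the known sample size bounds assume that they do not. We prove that these bounds fail along the iteration for every tensor order $d\ge3$, even for a model of rank one. For every large sample size $m$, there are a tensor and a starting point for which the iteration recovers signs from its own sampling error and uses them to undo the mixing. When $d\ge6$, a solve in the twentieth sweep then has $m^{\delta}$ times the optimal residual, with $\delta=\delta(d)>0$. We also prove that a second round of sign flips and Fourier transforms, again performed only once, removes the problem. For a rank-$R$ model, each solve, however late, is then accurate to a factor $1+\varepsilon$ with probability $1-\eta$, provided $m\ge C^dR/(\varepsilon\eta)$ and the modes have size at least $27m^3$.
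\end{abstract}

\section{Introduction}
Sketching replaces a tall least squares problem by a short one with nearly the same solution. Its guarantees are proved for a problem that is fixed before the sketch is drawn. Iterative algorithms often keep the expensive part of a sketch from one step to the next, and each problem is then built from the answers to earlier ones. We study this dependence in the application for which the Kronecker fast Johnson-Lindenstrauss transform was introduced \cite{BBK,JKW}.

\subsection{Review of KFJLT and CPRAND-MIX}
Let $\X\in\mathbb{R}^{n_1\times\dots\times n_d}$, $N=\prod_k n_k$ and $N_k=N/n_k$. Alternating least squares fits a rank-$R$ CP model with factor matrices $\bb A_k\in\mathbb{R}^{n_k\times R}$, starting from given $\bb A_2,\dots,\bb A_d$. \emph{Solve} number $\tau=1,2,\dots$ updates the mode $k\equiv\tau\pmod d$, and $d$ solves form a \emph{sweep}. Let $\bb Z$ be the Khatri-Rao product of the other $p=d-1$ current factors, and let $\bb X_{(k)}$ be the mode-$k$ unfolding. CPRAND-MIX \cite[Algorithm 4]{BBK} sets
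\begin{equation}\label{alg}
\bb A_k=\mathop{\arg\min}_{\bb A\text{ real}}\big\|\vPhi_\tau(\bb Z\bb A^\top-\bb X_{(k)}^\top)\big\|_F,
\qquad
\vPhi_\tau=\sqrt{\frac{N_k}{m}}\;\bb S_\tau\bigotimes_{l\ne k}\bb U_l .
\end{equation}
We take the minimizer of least norm if there are several. The matrix $\bb S_\tau$ samples $m$ rows uniformly with replacement, afresh for each $\tau$. The mixing matrices of the KFJLT are
\begin{equation}\label{one}
\bb U_l=\bb F_l\bb D_{\xi_l},
\end{equation}
where $\bb F_l$ is the unitary discrete Fourier transform and $\bb D_{\xi_l}$ is diagonal with independent random signs $\xi_l$.

The signs are drawn \emph{once}. This is the source of the savings, since mixing $\X$ costs $O(N\log N)$, after which a solve reads only $m$ fibers. We measure the quality of solve $\tau$ by
\[
\rho_\tau=\frac{\|\bb Z\bb A_k^\top-\bb X_{(k)}^\top\|_F}{\min_{\bb A}\|\bb Z\bb A^\top-\bb X_{(k)}^\top\|_F}\qquad(\text{with }0/0=1).
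\]
Jin, Kolda and Ward \cite[Proposition 2.1]{JKW} give a sample size of order $\varepsilon^{-1}R^{2p}$, up to logarithms, for making this ratio $1+O(\varepsilon)$ when $\bb Z$ is fixed. From the second solve on, however, $\bb Z$ is a function of the signs.

\subsection{Our contribution: one round versus two}
We ask whether a tensor that has been mixed once stays well mixed for the problems that the iteration itself generates.

For \eqref{one} the answer is no. The covariance of the first sampling error reveals products of signs. A suitable tensor makes the next solves multiply these products together and write the recovered signs into the factors, where they cancel $\bb D_{\xi_l}$. The number of sweeps needed does not depend on $m$.

For large modes the answer becomes yes if we use two rounds with independent signs,
\begin{equation}\label{two}
\bb U_l=\bb F_l\bb D_{\xi'_l}\bb F_l\bb D_{\xi_l},
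\end{equation}
still drawn once. The key observation is that, although $\bb A_l$ depends on $\bb U_l$, its columns always lie in a subspace of dimension at most $2m$ that does not. Two rounds spread out every vector of such a subspace.

\subsection{Related work}
Battaglino, Ballard and Kolda \cite{BBK} proposed the KFJLT and the one-time mixing. Embedding bounds were proved in \cite{JKW,Ahle,MB}, and Bamberger, Krahmer and Ward \cite{BKW} found the optimal power of the logarithm of the number of points. For sketches with independent Kronecker rows, bounds linear or nearly linear in the subspace dimension are given in \cite{CEMT,BM}. All these results concern inputs that are independent of the sketch, and nothing here contradicts them. Murray et al.\ \cite[Section 7.3.2]{Murray} point out that a textbook use of the KFJLT would redraw the mixing for each solve. We know of no earlier guarantee or counterexample for the reuse.

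Leverage score methods \cite{LK,Bharadwaj} avoid the issue by recomputing a sampling distribution from the current factors. Exact leverage scores give $O(R\log R+R/\varepsilon)$ samples at constant failure probability. For fixed $d$ and large modes we obtain $O(R/\varepsilon)$ with uniform sampling.

Linear sketches are known to be vulnerable to adaptive queries \cite{HW,CS}. In those attacks the whole sketch is fixed, and an outside adversary asks a number of queries that grows with its size. Here the rows are resampled, the input is fixed in advance, and the only adaptive party is the algorithm.

Our counterexample marks each step of a computation with its own basis vector, a device familiar from Feynman's clock construction \cite{Feynman}. In the positive result, the use of repeated transforms and the Hausdorff-Young inequality to control higher moments is due to Ailon and Liberty \cite{AL}, and the row norm estimate is Tropp's \cite{Tropp}. See \cite{Yang} for recent work on rerandomized transforms as oblivious embeddings. As in \cite{Oliveira,CEMT}, we bound the sketched Gram matrix only from below.

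\subsection{Organization of the paper}
Section~\ref{sec:main} states the two theorems. Section~\ref{sec:neg} constructs the counterexample and derives Theorem~\ref{neg} from two propositions, which are proved in Section~\ref{sec:props}. Section~\ref{sec:pos} proves Theorem~\ref{pos} and can be read directly after Section~\ref{sec:main}. Section~\ref{sec:disc} discusses what remains open. The appendix contains a sampling estimate.

\subsection{Notation}
Script letters are tensors, and bold letters are matrices and vectors. Coordinates in mode $l$ are numbered $0,\dots,n_l-1$, with basis vectors $\ve_v$, and the factors of a tensor product are always placed in their own modes. We write $e(x)=\exp(2\pi\mathrm{i}x)$. The letter $C$ denotes absolute constants. In Sections~\ref{sec:neg} and~\ref{sec:props} and the appendix, $d$ is fixed and asymptotic notation refers to $m\to\infty$, uniformly in the mode sizes.

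\section{Main results for CPRAND-MIX}\label{sec:main}

\begin{theorem}\label{neg}
Fix $d\ge3$, and let $R=1$ and $T=19d+1$. There is $\delta=\delta(d)>0$ such that the following holds for all sufficiently large $m$ and all $n_1,\dots,n_d\ge m$. There are a deterministic real tensor and deterministic starting vectors for which \eqref{alg}, with the mixing \eqref{one}, satisfies
\[
\rho_T\ \ge\
\begin{cases}
1+m^{\delta-1},& d=3,\\
1+m^{-2/5},& d=4,\\
1.01,& d=5,\\
m^{\delta},& d\ge6,
\end{cases}
\]
with probability $1-o(1)$. For $d\ge4$, the sketch also loses almost all of the single column of $\bb Z$ at that solve: $\|\vPhi_T\bb Z\|_2^2\le m^{-\delta}\|\bb Z\|_2^2$.
\end{theorem}

\begin{remark}
Take $n_k=m$, so that $\log N=d\log m$. The theorem shows that no sample size of the form $\varepsilon^{-1}\operatorname{polylog}(N/\varepsilon)$ is sufficient for any $d\ge3$. For $d\ge5$ it excludes $f(R,\varepsilon)\operatorname{polylog}N$ for every function $f$.
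\end{remark}

\begin{theorem}\label{pos}
Fix $d\ge2$, integers $R,r\ge1$, and $\varepsilon,\eta\in(0,1)$. Suppose that
\begin{equation}\label{size}
m\ge (Cr)^{2d}\,\frac{R}{\varepsilon\,\eta^{1/r}}
\qquad\text{and}\qquad
\min_k n_k\ge(3m)^{2r+1}.
\end{equation}
Run \eqref{alg} with the mixing \eqref{two}, on any real tensor and from any starting point chosen independently of the signs and samples. Then
\[
\Pr(\rho_\tau\le1+\varepsilon)\ge1-\eta\qquad\text{for every }\tau\ge1 .
\]
\end{theorem}

\begin{remark}
The sample size depends on neither $N$ nor $\tau$. Its order $R/\varepsilon$ is that of a dense Gaussian sketch redrawn for each solve. By a union bound, the first $t$ solves all succeed with probability $1-\eta$ if \eqref{size} holds with $\eta/t$ in place of $\eta$, which costs a factor $t^{1/r}$ in $m$.
\end{remark}

\begin{remark}
Both theorems apply to the same tensors once $n_k\ge27m^3$. For $d\ge6$, the second round reduces $\rho_T$ from $m^\delta$ to $1+O(1/m)$, with probability $0.99$.
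\end{remark}

\subsection{Preliminaries}
Let the frequencies $\omega_l$ be independent and uniform on $\{0,1/n_l,\dots,(n_l-1)/n_l\}$. For a vector $\va$ in mode $l$, let $\hat\va(\omega_l)$ be entry $n_l\omega_l$ of $\sqrt{n_l}\,\bb U_l\va$. Under \eqref{one},
\[
\hat\va(\omega_l)=\sum_j\xi_l(j)\,\va(j)\,e(j\omega_l).
\]
We extend this notation multilinearly to tensors $\bb y$ on the modes $l\ne k$, and column by column to matrices. By unitarity, $\E_\omega\,\hat{\bb y}\,\overline{\hat{\bb y}'}=\langle\bb y,\bb y'\rangle$ for real $\bb y,\bb y'$. The entries of $\vPhi_\tau\bb y$ are $m^{-1/2}\hat{\bb y}(\omega^t)$, where $\omega^1,\dots,\omega^m$ are independent copies of $\omega=(\omega_l)_{l\ne k}$. The $\Lp^u$ norm of a random vector means the $\Lp^u$ norm of its Euclidean length.

We use the following standard tensorization fact (compare \cite{Ahle}).

\begin{lemma}\label{tensor}
Let $u\ge2$. For $l=1,\dots,p$, let $T_l$ be a linear map of norm at most $\gamma$ from a finite-dimensional complex Hilbert space $\mathcal H_l$ to $\Lp^u(\Omega_l)$. Then, for $\bb y\in\mathcal H_1\otimes\dots\otimes\mathcal H_p\otimes\mathbb C^n$,
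\[
\|(T_1\otimes\dots\otimes T_p\otimes\bb I)\bb y\|_{\Lp^u}\le\gamma^p\|\bb y\|_2 .
\]
\end{lemma}
\begin{proof}
For $p=1$, the triangle inequality gives $\|\sum_j|T_1\bb y_j|^2\|_{\Lp^{u/2}}\le\gamma^2\sum_j\|\bb y_j\|_2^2$. In general, apply this with the other $p-1$ variables fixed, and then use induction with $\mathcal H_1\otimes\mathbb C^n$ in place of $\mathbb C^n$.
\end{proof}

Together with Khintchine's inequality, the lemma gives, for fixed complex vectors $\bb y(i)$,
\begin{equation}\label{khin}
\Big\|\sum_{i}\xi_1(i_1)\cdots\xi_p(i_p)\,\bb y(i)\Big\|_{\Lp^u}\le u^{p/2}\Big(\sum_i\|\bb y(i)\|_2^2\Big)^{1/2}.
\end{equation}

\subsection{Cost of the second round}
Replacing \eqref{one} by \eqref{two} doubles the number of Fourier transforms and changes nothing else. A mode that is too small for \eqref{size} can be padded with zeros, at the price of mixing and storing a larger tensor. The updated factors are combinations of fibers, so they vanish on the added coordinates.

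\section{Bounding the residual in Theorem~\ref{neg}}\label{sec:neg}

\subsection{The rank-one iteration}
Let $\va_\tau$ be the factor produced by solve $\tau$, and let $\va_{2-d},\dots,\va_0$ be the starting vectors in modes $2,\dots,d$. At solve $\tau$ the matrix $\bb Z$ is the vector $\vz_\tau=\va_{\tau-p}\otimes\dots\otimes\va_{\tau-1}$. For a tensor $\Y$, let $\Y_v$ be its slice at index $v$ of the mode being updated, and put
\[
\Y[\vz](v)=\langle\Y_v,\vz\rangle,\qquad
g_\tau(\Y)(v)=\frac1m\sum_{t=1}^m\re\Big(\hat\Y_v(\omega^t)\,\overline{\hat\vz_\tau(\omega^t)}\Big).
\]
Given the signs and the earlier samples, $g_\tau(\Y)$ has mean $\Y[\vz_\tau]$. The update \eqref{alg} equals $g_\tau(\X)/\|\vPhi_\tau\vz_\tau\|_2^2$. Rescaling a factor does not change any later fitted model. For $\tau<T$ we therefore normalize by
\begin{equation}\label{iter}
\va_\tau=g_\tau(\X)/w_\tau ,
\end{equation}
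with positive weights $w_\tau$ chosen below.

The next lemma is proved in the appendix. It needs no independence between $\vz_\tau$ and the signs.

\begin{lemma}\label{noise}
Fix $\tau$ and a deterministic tensor $\Y$ supported on indices below $m$. With probability $1-o(1)$, for all $v$,
\[
|g_\tau(\Y)(v)-\Y[\vz_\tau](v)|\le m^{-1/2}(\log m)^{d+4}\,\|\Y_v\|_F\,\|\vz_\tau\|_2 .
\]
\end{lemma}

\subsection{Construction of the tensor}
The tensor is a weighted sum of \emph{gates} $\Y_0,\dots,\Y_T$. The sampling error of $\Y_0$ carries information about the signs. The gates $\Y_1,\dots,\Y_{T-1}$ run a short computation that decodes it, one step per solve. The damage is measured on $\Y_T$.

\paragraph{Scales.}
Let $J=2^{8d}$. Put $B=\lceil m^{1/(3J-1)}\rceil$ if $d\ge4$, and $B=\lceil m^{1/(30TJ)}\rceil$ if $d=3$. Define
\[
L=B^J,\quad \Lambda=B^{1/(4d)},\quad q=B^{4d},\quad A=B^{5d},\quad K=A^{d+5},\quad M=K^{10T}.
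\]
We will recover $L$ signs in each mode $l\ge2$. The other scales are small powers of $L$, yet they exceed every power of $\log m$. Since $M=B^{50d(d+5)T}$, for large $m$ we have
\begin{equation}\label{scales}
M\le\min(L^{0.01},m^{0.001}),\qquad
mB\le L^3\le2mB\ \ (d\ge4),\qquad
L^{2T}\le m^{0.1}\ \ (d=3).
\end{equation}

\paragraph{Paths.}
Write $0\le i<L$ in base $B$ as $i=\sum_{f=0}^{J-1}i_fB^f$. Define a path $0=u_0(i)<u_1(i)<\dots<u_{2J}(i)$ by taking, for each $f$ in turn, \emph{two} steps of length $2L+i_fB^f$. The path ends at the \emph{target} $u(i)=4JL+2i$. All its other points are below $4JL$, and we call the indices below $4JL$ \emph{waypoints}. The set $H$ of possible step lengths lies in $[2L,3L)$ and has at most $JB$ elements. We use these indices in each of the modes $2,\dots,d$.

\paragraph{Starting vectors.}
Above the targets, choose integers $c$ and $o_h$, $h\in H$, spaced $7L$ apart. Let
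\[
\Gamma=\{c\}\cup\{o_h,\,o_h+h:h\in H\},\qquad \nu=|\Gamma|=O(B).
\]
Each $h\in H$ is the difference of exactly one pair of elements of $\Gamma$. Every starting vector is the indicator vector of $\Gamma$.

\paragraph{Labels and registers.}
In each of the modes $2,\dots,d$, reserve above $\Gamma$ a distinct \emph{label} $\alpha(l,i,j,\kappa)$ for each
\[
2\le l\le d,\qquad 0\le i<L,\qquad 1\le j\le2J,\qquad 1\le\kappa\le q .
\]
For $2-d\le\sigma\le T$, the \emph{register} $I_\sigma$ is a set of indices in the mode congruent to $\sigma$. It consists of a \emph{clock} index $c_\sigma$ and, if $1\le\sigma<T$, one index for each entry of the data vector $x_\sigma$ defined below. For $\sigma\le0$ we take $c_\sigma=c$. The data indices of $I_{T-p},\dots,I_{T-1}$ are the targets in modes $2,\dots,d$. All other register indices are new and distinct. Everything fits below $AL$, and $AL<m/2$.

\paragraph{The first gate.}
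The data indices of $I_1$ are the tuples $v=(l,i,j,\kappa,b)$ with $b\in\{0,1\}$. For each of them $\Y_0$ has one nonzero entry, equal to $\sqrt L$. Its position is $v$ in mode $1$, $u_{j-1+b}(i)$ in mode $l$, and $\alpha(l,i,j,\kappa)$ in every other mode.

\paragraph{The computation.}
Let $x_1=\sqrt{m/L}\;g_1(\Y_0)$, which is a random vector. Put $x_2=x_1$ and
\[
x_3(l,i,j)=\frac{2}{q\,\nu^{p-1}}\sum_{\kappa=1}^q x_1(l,i,j,\kappa,0)\,x_2(l,i,j,\kappa,1).
\]
Next multiply over $j$ in a binary tree. For $\sigma=3,5,\dots,16d+3$, put
\[
x_{\sigma+1}=x_\sigma,\qquad x_{\sigma+2}(l,i,j)=x_\sigma(l,i,2j-1)\,x_{\sigma+1}(l,i,2j).
\]
Since $2J=2^{8d+1}$, the vector $x_{16d+5}$ has one entry for each $(l,i)$. Put $x_\sigma=x_{\sigma-1}$ for $16d+5<\sigma\le T-d$. Finally, write the result on the targets:
\[
x_{T-d+l-1}(u(i))=\Lambda\,x_{T-d}(l,i),\qquad 2\le l\le d .
\]
The \emph{ideal factors} are $\va^*_\sigma=\ve_{c_\sigma}+L^{-1/2}x_\sigma$, with $x_\sigma=0$ for $\sigma\le0$.

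\paragraph{The other gates.}
For $1\le\sigma\le T$, the gate $\Y_\sigma$ is supported on $I_{\sigma-p}\times\dots\times I_\sigma$ and contains the \emph{clock term} $\ve_{c_{\sigma-p}}\otimes\dots\otimes\ve_{c_\sigma}$. The gates $\Y_1$ and $\Y_T$ contain nothing else. For $2\le\sigma<T$, add one term for each monomial in the formula for each $x_\sigma(v)$. To obtain it from the clock term, replace $c_\sigma$ by $v$, and replace the clock of each register that the monomial reads by the index read. Multiply by the coefficient of the monomial, and also by $\sqrt L$ if the monomial is quadratic. Then
\begin{equation}\label{gate}
\Y_\sigma[\va^*_{\sigma-p}\otimes\dots\otimes\va^*_{\sigma-1}]=\va^*_\sigma,\qquad 2\le\sigma<T.
\end{equation}

\paragraph{Weights.}
We set $\X=\sum_{\sigma=0}^Tw_\sigma\Y_\sigma$, where $w_0=K^{4T}$, $w_1=w_0L/\sqrt m\le1$, and
\[
w_\sigma=
\begin{cases}
K^\sigma,&2\le\sigma\le T-d-2,\\
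K^\sigma L^{1/4},&\sigma=T-d-1,\\
K^\sigma L^{1/2},&T-d\le\sigma<T,
\end{cases}
\qquad
w_T=
\begin{cases}
K^TL^{1/2},&d=4,\\
K^{5T}L,&d\ne4 .
\end{cases}
\]
The growth of the weights moves the iteration from each register to the next. All quadratic steps have $\sigma\le16d+5\le T-d-2$. Counting entries, as we do in \eqref{sizes}, gives
\begin{equation}\label{normX}
\|\X\|_F\le2K^{5T}L,\qquad\text{and}\qquad \|\X\|_F=(1+o(1))\,w_T\quad\text{if }d\ne4 .
\end{equation}

The first proposition says that the computation recovers the signs. The second says that the algorithm carries out the computation.

\begin{proposition}\label{signs}
With probability $1-o(1)$, all entries of all $x_\sigma$ have magnitude at most $A$, and
\[
x_{T-d}(l,i)=\xi_l(0)\,\xi_l(u(i))+O(1/B)\qquad\text{for all }l,i.
\]
\end{proposition}

\begin{proposition}\label{track}
With probability $1-o(1)$, we have $\|\va_\tau-\va^*_\tau\|_2\le3/A$ for all $2\le\tau<T$.
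\end{proposition}

\subsection{Proof of Theorem~\ref{neg}}
\begin{proof}
Condition on signs and on samples $\bb S_1,\dots,\bb S_{T-1}$ for which both propositions hold. Solve $T$ updates mode $1$. The current factor in mode $l\ge2$ is within $O(\Lambda/B)$ of $\ve_{c_{T-d+l-1}}+\Lambda\bb s_l$, where
\[
\bb s_l=L^{-1/2}\sum_{i<L}\xi_l(0)\,\xi_l(u(i))\,\ve_{u(i)} .
\]
The signs cancel when this unit vector is mixed, so $|\hat{\bb s}_l(\omega_l)|=L^{-1/2}|\sum_{i<L}e(2i\omega_l)|$. The geometric sum is at most $\min(L,1/\operatorname{dist}(2\omega_l,\mathbb Z))$. Since $n_l\ge L$, it follows that
\begin{equation}\label{dirichlet}
\sup|\hat{\bb s}_l|\le\sqrt L,\qquad \E_\omega|\hat{\bb s}_l|=O(L^{-1/2}\log L).
\end{equation}

Write $\vz=\vz_T$ and $D=\|\vPhi_T\vz\|_2^2$. For $P\subset\{2,\dots,d\}$, let $\vz^P$ be the tensor product of $\bb s_l$ in the modes $l\in P$ and of the clock vectors $\ve_{c_{T-d+l-1}}$ in the others. These tensors are orthonormal, and
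\begin{equation}\label{expand}
\Big\|\vz-\sum_P\Lambda^{|P|}\vz^P\Big\|_2=O(\Lambda^p/B)=o(1),\qquad \|\vz\|_2^2=(1+o(1))\Lambda^{2p}.
\end{equation}
The slice of $\X$ at $c_T$ is $w_T\vz^\emptyset$. So the exact solution has entry $w_T\beta$ at $c_T$, where $\beta=\langle\vz^\emptyset,\vz\rangle/\|\vz\|_2^2=(1+o(1))\Lambda^{-2p}$. The computed entry is $g/D$, where $g=g_T(\X)(c_T)$. By Lemma~\ref{noise}, $g=(1+o(1))w_T$ with probability $1-o(1)$, and in particular $D>0$. The optimal residual is at most $\|\X\|_F$, so Pythagoras' theorem gives
\begin{equation}\label{excess}
\rho_T^2-1\ \ge\ \frac{\|\vz\|_2^2\,(g/D-w_T\beta)^2}{\|\X\|_F^2}.
\end{equation}

\emph{The case $d\ge4$.} The sample misses the terms with $|P|\ge3$. Indeed, by \eqref{dirichlet} and \eqref{scales},
\[
\Lambda^{|P|}\,\E\|\vPhi_T\vz^P\|_2\le\Lambda^p\,\E\|\vPhi_T\vz^P\|_1
=O\big(\Lambda^p\sqrt m\,L^{-3/2}\log^3L\big)=O(B^{-1/4}\log^3m).
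\]
The sketch of the error in \eqref{expand} also has expected norm $o(1)$. The remaining part $\vz'=\sum_{|P|\le2}\Lambda^{|P|}\vz^P$ satisfies $\|\vz'\|_2^2=(1+o(1))\binom p2\Lambda^4$ and $\sup|\hat\vz'|=O(\Lambda^2L)$. Hence $\|\vPhi_T\vz'\|_2^2$ has variance $O(\Lambda^8L^2/m)=o(1)$. With probability $1-o(1)$, therefore,
\[
D=(1+o(1))\binom p2\Lambda^4=O(\Lambda^{-2})\,\|\vz\|_2^2 .
\]
This proves the last assertion of the theorem, and \eqref{excess} becomes
\[
\rho_T^2-1\ge(1-o(1))\,\frac{w_T^2}{\|\X\|_F^2}\,\binom p2^{-2}\Lambda^{2d-10}.
\]
By \eqref{normX}, the right side is at least a positive power of $m$ for $d\ge6$, and it equals $1/36-o(1)$ for $d=5$. For $d=4$ we have $w_T/\|\X\|_F\ge M^{-1}m^{-1/6}$, so it exceeds $3m^{-2/5}$. The three bounds on $\rho_T$ follow.

\emph{The case $d=3$.} Here the loss comes from a large variance. The quantity $g/w_T-\beta D$ is the average of $m$ independent copies of the centered variable
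\[
\Upsilon=\re\big(\hat\vz^\emptyset\,\overline{\hat\vz}\big)-\beta|\hat\vz|^2 .
\]
Interpolation between $\Lp^1$ and $\Lp^2$ gives $\|\hat{\bb s}_l\|_{\Lp^{4/3}}=O(L^{-1/4}\log^{1/2}L)$. The current factor $\va$ in mode $l$ has $\langle\va,\bb s_l\rangle=(1+o(1))\Lambda$, so H\"older's inequality gives $\|\hat\va\|_{\Lp^4}=\Omega(\Lambda L^{1/4}\log^{-1/2}L)$. Thus
\[
\|\Upsilon\|_{\Lp^2}\ge\beta\|\hat\vz\|_{\Lp^4}^2-\|\vz\|_2\ge L^{0.9}.
\]
Also $|\hat\vz|\le\|\vz\|_1\le AL\|\vz\|_2\le L^2$, so $|\Upsilon|\le2L^4=o(\sqrt m)$. By the Berry-Esseen theorem, $|g/w_T-\beta D|\ge L^{0.8}/\sqrt m$ with probability $1-o(1)$. By Markov's inequality, $D\le\|\vz\|_2^2\log m$ with probability $1-o(1)$. Now \eqref{excess} and \eqref{normX} give
\[
\rho_T^2-1\ge\frac{L^{1.6}}{2m\Lambda^4\log^2m}\ge\frac{3L}{m}.
\]
Hence $\rho_T\ge1+L/m$, and $L\ge m^{1/(30T)}$.
\end{proof}

\section{Bounding the errors in Propositions~\ref{signs} and~\ref{track}}\label{sec:props}

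\subsection{Proof ingredients}
We use one concentration inequality, which includes Bernstein's inequality for independent sums.

\begin{lemma}[Freedman's inequality \cite{Freedman}]\label{freedman}
Suppose a real martingale starts at zero, has increments bounded by $\Delta$, and has conditional variances summing to at most $V$. For $x>0$, its final value has magnitude at most $C(\sqrt{Vx}+\Delta x)$ with probability at least $1-2e^{-x}$.
\end{lemma}

We always take $x=\log^2m$, which permits union bounds over polynomially many events.

Call the labels and the data indices of the registers \emph{fine}. Errors will be measured in the norm
\[
\|\va\|_*=\max\big\{\sqrt L\,\|\va_{\rm fine}\|_\infty,\ \|\va_{\rm other}\|_2\big\}.
\]
A mode has at most $AL$ fine indices, so $\|\va\|_2\le A\|\va\|_*$.

Apart from its clock term, each gate has at most $AL$ terms, and each fine index occurs in at most $A$ of them. Each such term has either two fine indices and coefficient at most $A$, or at least three fine indices and coefficient at most $\sqrt L$. The only exceptions occur for $d=3$, where the terms of $\Y_0$ that contain a waypoint have two fine indices and coefficient $\sqrt L$.

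Contract a gate with vectors $\bb b_1,\dots,\bb b_p$ of unit $*$-norm in any $p$ modes. A nonexceptional term other than the clock term contributes at most $A/\sqrt L$ if its remaining index is fine, and at most $A/L$ otherwise. Summing the terms and using homogeneity gives
\begin{equation}\label{multi}
\|\Y_\sigma[\bb b_1\otimes\dots\otimes\bb b_p]\|_*\le A^3\prod_j\|\bb b_j\|_* .
\end{equation}
The exceptional terms obey the same bound with an extra factor $\sqrt L$. On the right side, each $\bb b_j$ may be restricted to the indices that the gate uses.

Let $\size(\Y)$ be the maximum of $\|\Y\|_F$ and of $\sqrt L\,\|\Y_v\|_F$ over all fine indices $v$ in all modes. The same counts give $\size(\Y_\sigma)\le A^2L$ for every gate, and $\size(\Y_\sigma)\le A^2\sqrt L$ for $\sigma\ge T-d-1$. Consequently
\begin{equation}\label{sizes}
\size\Big(\sum_{\sigma=1}^{T-1}w_\sigma\Y_\sigma\Big)\le K^TL,\qquad
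\size(\X-w_T\Y_T)\le K^{4T+1}L,\qquad \size(\X)\le2K^{5T}L,
\end{equation}
which proves \eqref{normX}. Lemma~\ref{noise} now gives
\begin{equation}\label{noise2}
\|g_\tau(\Y)-\Y[\vz_\tau]\|_*\le B\,m^{-1/2}\size(\Y)\,\|\vz_\tau\|_2 .
\end{equation}

\subsection{Proof of Proposition~\ref{signs}}
\begin{proof}
Fix the signs and a triple $(l,i,j)$. Write $y_b=u_{j-1+b}(i)$, $h=y_1-y_0\in H$ and $\alpha_\kappa=\alpha(l,i,j,\kappa)$. Then $x_1(l,i,j,\kappa,b)=m^{-1/2}\sum_t\re\zeta_{\kappa,b}(\omega^t)$, where
\[
\zeta_{\kappa,b}(\omega)=\xi_l(y_b)\,e(y_b\omega_l)\prod_{l'\ne1,l}\xi_{l'}(\alpha_\kappa)\,e(\alpha_\kappa\omega_{l'})\cdot\overline{\hat\vz_1(\omega)} .
\]
There is at least one mode $l'$. Each label exceeds all elements of $\Gamma$, and all indices are below half the mode size. Averaging over $\omega_{l'}$ therefore gives $\E\zeta_{\kappa,b}=0$ and $\E\zeta_{\kappa,0}\zeta_{\kappa,1}=0$. In $\E\zeta_{\kappa,1}\overline{\zeta_{\kappa,0}}$, each mode $l'$ contributes $\nu$, and mode $l$ selects the unique pair in $\Gamma$ with difference $h$. Hence
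\begin{equation}\label{cov}
\E\big[\re\zeta_{\kappa,0}\,\re\zeta_{\kappa,1}\big]=\tfrac12\,\nu^{p-1}\,\xi_l(y_0)\,\xi_l(y_1)\,\xi_l(o_h)\,\xi_l(o_h+h).
\end{equation}

Let $\bb y_{t,b}=(\re\zeta_{\kappa,b}(\omega^t))_\kappa\in\mathbb R^q$. Since $|\hat\vz_1|\le\nu^p$, its entries are bounded by $\nu^p$. Since the characters $e(\alpha_\kappa\omega_{l'})$ are orthonormal, we also have $\E\langle\bb v,\bb y_{t,b}\rangle^2\le\nu^{2p}\|\bb v\|_2^2$ for every $\bb v$. By Lemma~\ref{freedman}, all entries of all partial sums $\sum_{t'\le t}\bb y_{t',b}$ are $O(\nu^p\sqrt m\log m)$. In particular the entries of $x_1$ are bounded by $A$.

The average over $\kappa$ of the products in $x_3(l,i,j)$ equals
\[
\frac1{qm}\sum_{t,t'}\langle\bb y_{t',0},\bb y_{t,1}\rangle .
\]
By Lemma~\ref{freedman}, the terms with $t'=t$ give \eqref{cov} up to $O(\nu^{2p}m^{-1/2}\log m)$. The terms with $t'<t$ form the martingale $\sum_t\langle\sum_{t'<t}\bb y_{t',0},\bb y_{t,1}\rangle$. Stop it as soon as a partial sum violates the bound above. Lemma~\ref{freedman} then applies with
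\[
\Delta=O(\nu^{2p}q\sqrt m\log m),\qquad V=O(\nu^{4p}qm^2\log^2m).
\]
The terms with $t'>t$ are symmetric. As $q\le m$, the total error after division by $qm$ is $O(\nu^{2p}q^{-1/2}\log^3m)=O(1/B)$. A union bound gives, for all $(l,i,j)$,
\[
x_3(l,i,j)=\xi_l(y_0)\,\xi_l(y_1)\,\xi_l(o_h)\,\xi_l(o_h+h)+O(1/B).
\]
Now multiply over the $2J=O(1)$ steps of the path. The signs at its interior points cancel. Each step length is used twice in a row, so the unknown factors $\xi_l(o_h)\xi_l(o_h+h)$ cancel as well. This leaves $\xi_l(0)\xi_l(u(i))+O(1/B)$. All intermediate products are $O(1)$, and the last $p$ data vectors have entries $O(\Lambda)$.
\end{proof}

\subsection{Proof of Proposition~\ref{track}}
\begin{proof}
We work on the event of Proposition~\ref{signs}, so that $\|\va^*_\sigma\|_*\le A$. We use \eqref{noise2} a bounded number of times and assume that it holds each time. Unless marked otherwise, vectors are measured in $\|\cdot\|_*$.

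\emph{The first solve.} The starting vectors vanish on all registers $I_\sigma$ with $\sigma\ge1$. Hence $\Y_1[\vz_1]=\ve_{c_1}$ and $\Y_\sigma[\vz_1]=0$ for $\sigma\ge2$. The gate $\Y_0$ contributes exactly $L^{-1/2}x_1$ to \eqref{iter}. By \eqref{sizes} and \eqref{noise2}, the sampling error of the gates $1,\dots,T-1$ contributes at most $BK^T\nu^{p/2}/w_0$. The last gate affects only the entry $c_T$, by at most $BK^{5T}\nu^{p/2}/w_0$. Thus
\begin{equation}\label{first}
\|\va_1-\va_1^*-\va_1(c_T)\ve_{c_T}\|_*\le K^{-2T},\qquad |\va_1(c_T)|\le K^{T+1}.
\end{equation}

\emph{The induction hypothesis.} The \emph{pending} indices of $\va_\tau$ are the waypoints, the labels, and the indices of the registers $I_\sigma$ with $\sigma>\tau$. For $2\le\tau<T$ we claim that $\va_\tau-\va_\tau^*$ has norm at most
\begin{equation}\label{hyp}
K^{\tau-2T}\ \text{on }I_\tau,\qquad 2A^{-2}\ \text{on earlier registers},\qquad \theta_\tau\ \text{on pending indices}.
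\end{equation}
For $d\ge4$ we take $\theta_\tau=m^{-0.16}$ if $\tau<d$, and $\theta_\tau=m^{-0.14}$ otherwise. For $d=3$ we take $\theta_\tau=L^{2\tau}m^{-1/2}$ if $\tau\le T-2$, and $\theta_{T-1}=L^{-1/4}$. The vector vanishes at all other indices, because the slices of $\X$ do. So \eqref{hyp} gives $\|\va_\tau-\va_\tau^*\|_*\le3A^{-2}$, which implies both the proposition and $\|\va_\tau\|_*\le2A$.

Assume \eqref{hyp} before solve $\tau$. The vector $\va_\tau$ is the sum of a sampling error and the contributions $(w_\sigma/w_\tau)\Y_\sigma[\vz_\tau]$.

\emph{The current and earlier gates.} By \eqref{gate}, \eqref{multi} and multilinearity, $\Y_\tau$ contributes $\va^*_\tau$, with an error on $I_\tau$ of at most
\[
pA^3(2A)^{p-1}K^{\tau-1-2T}\le\tfrac12K^{\tau-2T}.
\]
The gates $1\le\sigma<\tau$ contribute only to earlier registers. Since $w_\sigma/w_\tau\le1/K$, their total is at most $TA^3(2A)^p/K\le A^{-2}$.

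At $\tau=d$ we also treat $\Y_{d+1}$ separately. It reads $\va_1$ on $I_{d+1}$, so by \eqref{first} it contributes at most $K^{2-2T}=o(K^{d-2T})$, on $I_d$.

Since $m^{-0.05}=o(K^{-2T})$, it remains to show that everything else totals at most $\theta_\tau$ on the pending indices and at most $m^{-0.05}$ on the other indices.

\emph{The sampling error.} We have $\|\vz_\tau\|_2\le K^{T+3}$, allowing for the large entry of $\va_1$. By \eqref{sizes} and \eqref{noise2}, the sampling error is at most
\begin{equation}\label{err}
K^{7T}L\,m^{-1/2}/w_\tau .
\end{equation}
For $d\ge4$ this is at most $Mm^{-1/6}/w_\tau\le m^{-0.165}$. For $d=3$ it is $o(\theta_2)$.

If $\tau<d$, mode $\tau+1$ still holds its starting vector. That vector vanishes on all indices used by $\Y_0$ and by the gates $\sigma>\tau$. These gates then contribute nothing, and the step is complete. We may therefore assume $\tau\ge d$.

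By \eqref{multi}, a gate contributes at most $(w_\sigma/w_\tau)K^{T+3}$, times a factor $\theta_{\tau'}$ for each $\va_{\tau'}$ with $\tau'\ge2$ that it reads only on pending indices. A gate $\sigma>\tau$ reads the oldest $\min(\sigma-\tau,p)$ of the vectors $\va_{\tau-p},\dots,\va_{\tau-1}$ on pending indices.

\emph{The remaining gates for $d\ge4$.} We use $m^{1/3}\le L\le Bm^{1/3}$.
\begin{enumerate}
\item \emph{The gate $\Y_0$.} If $\tau\le T-d$, the targets are still pending. The gate then reads at least $p-1\ge2$ vectors from modes $2,\dots,d$ on pending indices, and it contributes at most $Mm^{-0.28}$. If $\tau>T-d$, then $w_\tau\ge\sqrt L$, and it contributes at most $Mm^{-1/6}$.

\item \emph{Gates with $\sigma\ge\tau+d$.} These contribute to pending indices. For $d=4$ each gives at most $Mm^{1/6-2(0.16)}$ if $\tau=d$, and $Mm^{1/6-3(0.14)}$ if $\tau>d$. For $d\ge5$ the corresponding bounds are $Mm^{1/3-3(0.16)}$ and $Mm^{1/3-4(0.14)}$. All four are below $m^{-0.145}$.

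\item \emph{Gates with $\tau<\sigma\le\tau+p$ and $\sigma<T$.} These contribute to $I_\tau$. If $\tau=d$ and $\sigma\ge d+2$, then $w_\sigma=K^\sigma$ and $\va_2$ is read on pending indices, which gives $Mm^{-0.16}$. If $\tau>d$, the bound is $Mm^{1/12-0.14}$ for $\sigma=\tau+1$, and $Mm^{1/6-0.28}$ for $\sigma\ge\tau+2$. All three are below $m^{-0.055}$.

\item \emph{The gate $\Y_T$ when $\tau\ge T-p$.} It contributes to $I_\tau$, and its contribution contains the factor $\va_{T-d}(c_T)$. No other gate uses $c_T$. So \eqref{err} and $w_T/w_{T-d}\le K^{5T}\sqrt L$ give
\[
|\va_{T-d}(c_T)|\le Mm^{-1/3}+Mm^{1/6-3(0.14)}\le m^{-1/4}.
\]
The contribution is therefore at most $Mm^{1/6-1/4}\le m^{-0.08}$.
\end{enumerate}
There are boundedly many gates, so the required totals follow.

\emph{The remaining gates for $d=3$.} Every remaining gate $\sigma>\tau$ reads some $\va_{\tau'}$ with $\tau'\ge2$ on pending indices. Split $\Y_0$ into four parts, according to the value of $l$ and to whether the path point is a waypoint or a target. Each part has the same property, with one exception: at $\tau=T-1$, the targets in mode $2$ are no longer pending. Apart from this exception, each gate or part contributes at most $ML\,\theta_{\tau-1}$, including the extra factor $\sqrt L$ in \eqref{multi}. Together with \eqref{err}, the total is at most $L^2\theta_{\tau-1}\le m^{-0.4}$. This is the required bound for $\tau\le T-2$.

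The terms of the excepted part have three fine indices, so \eqref{multi} holds for it without the extra factor. It contributes at most $ML^{-1/2}$, and only to labels in mode $3$. The total on pending indices at $\tau=T-1$ is therefore below $L^{-1/4}$. This completes the induction.
\end{proof}

\section{Bounding the sample size in Theorem~\ref{pos}}\label{sec:pos}

\subsection{Background review}
\begin{lemma}[see {\cite[Proposition 2.1]{Tropp}}]\label{convex}
Let $f:\mathbb R^n\to\mathbb R$ be convex and $\lambda$-Lipschitz, and let $\xi$ be a vector of independent random signs. Then $\Pr(f(\xi)>\E f(\xi)+\lambda t)\le e^{-t^2/8}$ for $t\ge0$.
\end{lemma}

\begin{lemma}[Theorem 3.1 from \cite{Oliveira}]\label{lower}
Let $\bb G_1,\dots,\bb G_m$ be i.i.d.\ real positive semidefinite matrices of order at most $R$ with mean $\bb I$. Suppose that $h>1$ and $\E(\bb v^\top\bb G_1\bb v)^2\le h^2$ for all unit vectors $\bb v$. Then, with probability at least $1-\eta$,
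\[
\frac1m\sum_t\bb G_t\succeq\Big(1-7h\sqrt{\frac{R+2\log(2/\eta)}{m}}\Big)\bb I .
\]
\end{lemma}

\subsection{Two rounds spread a whole subspace}
With one round, the span of $\ve_0,\dots,\ve_{s-1}$ always contains a vector whose transform is concentrated, namely $\sum_{j<s}\xi(j)\ve_j$. With two rounds there is no such vector.

\begin{proposition}\label{spread}
Let $s\ge2$ and $n\ge s^{2r+1}$, and fix a subspace $V\subset\mathbb C^n$ of dimension at most $s$. Under \eqref{two}, with probability at least $1-2e^{-s}$,
\[
\|\hat{\bb v}\|_{\Lp^{4r}}\le\gamma\|\bb v\|_2\quad\text{for all }\bb v\in V,\qquad\text{where }\gamma=C\sqrt r\ge2\sqrt r .
\]
\end{proposition}
\begin{proof}
Let the columns of $\bb Q$ be an orthonormal basis of $V$. The norm of a row of $\bb F\bb D_\xi\bb Q$ is a convex, $n^{-1/2}$-Lipschitz function of $\xi$ with mean at most $\sqrt{s/n}$. By Lemma~\ref{convex}, with probability at least $1-e^{-s}$ all rows have norm at most $\mu=C\sqrt{(s+\log n)/n}$. Fix such a $\xi$. Every unit vector $\bb x\in\bb F\bb D_\xi V$ then has $\|\bb x\|_\infty\le\mu$. The assumption on $n$ gives $\mu^2\le Cr\,s^{-2r}$, and hence $\mu^{1/r}\le C/s$.

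For such an $\bb x$, consider the seminorm $f(\bb y)=\|\sum_j\bb y(j)\bb x(j)e(j\omega)\|_{\Lp^{4r}}$. Let $1/u=1/2-1/(4r)$. The Hausdorff-Young and H\"older inequalities give
\[
f(\bb y)\le\|\bb D_{\bb y}\bb x\|_{4r/(4r-1)}\le\|\bb y\|_2\|\bb x\|_u\le\mu^{1/(2r)}\|\bb y\|_2\le Cs^{-1/2}\|\bb y\|_2 .
\]
By \eqref{khin}, $\E f(\xi')\le2\sqrt r$. Lemma~\ref{convex} with $t=7\sqrt s$ shows that $f(\xi')\le2\sqrt r+C$, except with probability $e^{-6s}$. Take a union bound over a $1/2$-net of the unit sphere of $\bb F\bb D_\xi V$ with at most $25^s$ points. Passing from the net to the sphere costs a factor $2$.
\end{proof}

\subsection{Proof of Theorem~\ref{pos}}
\begin{proof}
Fix a solve $\tau$, in mode $k$.

\emph{Subspaces that contain the factors.} Let $l\ne k$, and let $\sigma<\tau$ be the last solve that updated mode $l$. By \eqref{alg}, the columns of $\bb A_l$ are real linear combinations of the real and imaginary parts of the $m$ rows of $\vPhi_\sigma\bb X_{(l)}^\top$. Let $V_l$ be the span of these $2m$ vectors. The history of the iteration determines the coefficients of the combinations, but $V_l$ itself is a function only of $\X$, $\bb S_\sigma$ and the matrices $\bb U_{l'}$ with $l'\ne l$. Thus $V_l$ is independent of $\bb U_l$. If mode $l$ has not yet been updated, let $V_l$ be the column span of its starting factor.

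Let $W_l$ be spanned by the leading $R$ left singular vectors of $\bb X_{(l)}$. Then $V_l+W_l$ is independent of $\bb U_l$ and has dimension at most $3m$. Let $\mathcal G$ be the event that the conclusion of Proposition~\ref{spread} holds for the complex span of $V_l+W_l$, for all $l\ne k$. The event does not depend on $\bb S_\tau$, and $\Pr(\mathcal G^c)\le2pe^{-3m}\le\eta/3$. Here and below we use $\log(1/\eta)\le r\eta^{-1/r}$. On $\mathcal G$, Lemma~\ref{tensor} gives
\begin{equation}\label{flat}
\|\hat{\bb Y}\|_{\Lp^{4r}}\le\gamma^p\|\bb Y\|_F
\end{equation}
for every matrix $\bb Y$ with columns in $\mathcal V=\bigotimes_{l\ne k}(V_l+W_l)$.

\emph{The error of the solve.} Let $\bb Q$ be a real orthonormal basis of the column space of $\bb Z$, which lies in $\mathcal V$. Let $\bb P=(\bb I-\bb Q\bb Q^\top)\bb X_{(k)}^\top$ be the optimal residual, and put
\[
\bb G=\re(\bb Q^\top\vPhi_\tau^*\vPhi_\tau\bb Q),\qquad \bb H=\re(\bb Q^\top\vPhi_\tau^*\vPhi_\tau\bb P).
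\]
If $\bb G$ is invertible, the normal equations give
\begin{equation}\label{normal}
\|\bb Z\bb A_k^\top-\bb X_{(k)}^\top\|_F^2=\|\bb P\|_F^2+\|\bb G^{-1}\bb H\|_F^2 .
\end{equation}
Given the signs and the earlier samples, $\bb G$ is an average of $m$ i.i.d.\ positive semidefinite matrices with mean $\bb I$. On $\mathcal G$, \eqref{flat} verifies the hypothesis of Lemma~\ref{lower} with $h=\gamma^{2p}$. By \eqref{size}, we then have $\bb G\succeq\frac12\bb I$ except with conditional probability $\eta/3$.

\emph{Moments of the residual.} The residual depends on the signs and need not lie in $\mathcal V$, so we split it. Let $\X_0$ be obtained by projecting $\X$ onto $W_l$ in each mode $l\ne k$, and put $\bb E=(\X-\X_0)_{(k)}^\top$. This matrix is deterministic. Every unfolding of the optimal model has rank at most $R$, so by the Eckart-Young theorem each single projection has error at most $\|\bb P\|_F$. The projections commute, and hence $\|\bb E\|_F\le\sqrt p\,\|\bb P\|_F$.

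The columns of $\bb P-\bb E$ lie in $\mathcal V$. On $\mathcal G$ we therefore have
\[
\|\hat{\bb P}\|_{\Lp^{4r}}\le\|\hat{\bb E}\|_{\Lp^{4r}}+\gamma^p(1+\sqrt p)\|\bb P\|_F\le\sqrt p\,(\chi+2\gamma^p)\,\|\bb P\|_F,
\]
where $\chi=\|\hat{\bb E}\|_{\Lp^{4r}}/\|\bb E\|_F$, and $\chi=0$ if $\bb E=0$. Apply \eqref{khin} to the second-round signs, with the frequency and the first-round signs fixed. This gives $\E\chi^{4r}\le\gamma^{4rp}$.

\emph{The cross term.} Since $\bb Q^\top\bb P=0$, the matrix $\bb H$ is conditionally an average of $m$ i.i.d.\ centered matrices, of Frobenius norm at most $\|\hat{\bb Q}(\omega^t)\|_2\|\hat{\bb P}(\omega^t)\|_2$. Symmetrization, Khintchine's inequality and the Cauchy-Schwarz inequality give
\[
\big(\E_{\bb S_\tau}\|\bb H\|_F^{2r}\big)^{1/(2r)}\le C\sqrt{r/m}\;\|\hat{\bb Q}\|_{\Lp^{4r}}\|\hat{\bb P}\|_{\Lp^{4r}} .
\]
On $\mathcal G$ we have $\|\hat{\bb Q}\|_{\Lp^{4r}}\le\gamma^p\sqrt R$. If $\bb P=0$, then $\bb H=0$. Otherwise we apply Markov's inequality conditionally. Averaging over the past gives
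\[
\Pr\Big(\mathcal G\text{ and }\|\bb H\|_F^2>\tfrac\varepsilon2\|\bb P\|_F^2\Big)\le\Big(\frac{Crp\,\gamma^{4p}R}{\varepsilon m}\Big)^r\le\frac\eta3 ,
\]
by \eqref{size}. Outside the three exceptional events, \eqref{normal} is at most $(1+2\varepsilon)\|\bb P\|_F^2$, so $\rho_\tau\le1+\varepsilon$.
\end{proof}

\section{Further discussions}\label{sec:disc}

\subsection{Scope of the counterexample}
Theorem~\ref{neg} rules out a worst-case guarantee. It does not predict failures on typical data: the starting point is chosen with the tensor, and $m$ must be far too large for a numerical experiment. It also concerns a single solve, as the sample size bounds do, and the iteration may recover afterwards. For $d=3$ and $d=4$ we show that the rate $1/m$ fails, and we leave open whether a constant factor can be lost.

\subsection{Other transforms and smaller modes}
The decoding takes each step of a path twice, and it relies on $u$ and $u+2h$ being different points. It therefore does not carry over to the Walsh-Hadamard transform, whose index group has exponent two. In Theorem~\ref{pos}, the lower bound on the mode sizes is used only in Proposition~\ref{spread}. We do not know how far it can be relaxed.

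\begin{thebibliography}{99}\small
\bibitem{Ahle} T.~D. Ahle, M.~Kapralov, J.~B.~T. Knudsen, R.~Pagh, A.~Velingker, D.~P. Woodruff and A.~Zandieh. Oblivious sketching of high-degree polynomial kernels. \emph{SODA}, 2020.
\bibitem{AL} N.~Ailon and E.~Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. \emph{Discrete Comput. Geom.} 42, 2009.
\bibitem{BKW} S.~Bamberger, F.~Krahmer and R.~Ward. Johnson-Lindenstrauss embeddings with Kronecker structure. \emph{SIAM J. Matrix Anal. Appl.} 43, 2022.
\bibitem{BBK} C.~Battaglino, G.~Ballard and T.~G. Kolda. A practical randomized CP tensor decomposition. \emph{SIAM J. Matrix Anal. Appl.} 39, 2018.
\bibitem{BM} L.~Beretta and C.~Musco. A tight analysis of Khatri-Rao oblivious subspace embeddings. arXiv:2608.28094, 2026.
\bibitem{Bharadwaj} V.~Bharadwaj, O.~A. Malik, R.~Murray, L.~Grigori, A.~Bulu\c{c} and J.~Demmel. Fast exact leverage score sampling from Khatri-Rao products with applications to tensor decomposition. \emph{NeurIPS}, 2023.
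\bibitem{CEMT} C.~Cama\~no, E.~N. Epperly, R.~A. Meyer and J.~A. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189, 2025.
\bibitem{CS} E.~Cohen and U.~Stemmer. No escape from the quadratic barrier: adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.
\bibitem{Feynman} R.~P. Feynman. Quantum mechanical computers. \emph{Found. Phys.} 16, 1986.
\bibitem{Freedman} D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.
\bibitem{HW} M.~Hardt and D.~P. Woodruff. How robust are linear sketches to adaptive inputs? \emph{STOC}, 2013.
\bibitem{JKW} R.~Jin, T.~G. Kolda and R.~Ward. Faster Johnson-Lindenstrauss transforms via Kronecker products. \emph{Inf. Inference} 10, 2021. arXiv:1909.04801.
\bibitem{LK} B.~W. Larsen and T.~G. Kolda. Practical leverage-based sampling for low-rank tensor decomposition. \emph{SIAM J. Matrix Anal. Appl.} 43, 2022.
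\bibitem{MB} O.~A. Malik and S.~Becker. Guarantees for the Kronecker fast Johnson-Lindenstrauss transform using a coherence and sampling argument. \emph{Linear Algebra Appl.} 602, 2020.
\bibitem{Murray} R.~Murray et al. Randomized numerical linear algebra: a perspective on the field with an eye to software. arXiv:2302.11474, 2023.
\bibitem{Oliveira} R.~I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.
\bibitem{Tropp} J.~A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. \emph{Adv. Adapt. Data Anal.} 3, 2011.
\bibitem{Yang} Y.~Yang. Subspace embeddings with the rerandomized SRHT. arXiv:2609.13946, 2026.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{noise}}
\begin{proof}
We first show that, with probability $1-o(1)$ over the signs,
\begin{equation}\label{sup}
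\sup_{\omega\in[0,1]^p}|\hat\Y_v(\omega)|\le(\log m)^d\,\|\Y_v\|_F\qquad\text{for all }v .
\end{equation}
For fixed $v$ and $\omega$, \eqref{khin} and Markov's inequality show that $|\hat\Y_v(\omega)|>3u^{p/2}\|\Y_v\|_F$ has probability at most $3^{-u}$. Take $u$ to be a large multiple of $\log m$, depending on $d$. Apply a union bound over the at most $m$ nonzero slices and a grid of spacing $m^{-d-1}$. Each partial derivative of $\hat\Y_v$ is bounded by $2\pi m^{1+p/2}\|\Y_v\|_F$, so the bound on the grid gives \eqref{sup}.

Now condition on signs satisfying \eqref{sup} and on all earlier samples. This fixes $\vz=\vz_\tau$. By homogeneity, assume $\|\vz\|_2=\|\Y_v\|_F=1$. Put $\lambda=\sqrt m\log m$, and replace a summand of $g_\tau(\Y)(v)$ by zero whenever $|\hat\vz(\omega^t)|>\lambda$. Since $\E_\omega|\hat\vz|^2=1$, with probability at least $1-\log^{-2}m$ no summand is replaced, for any $v$. The replacement changes the mean by at most $(\log m)^d/\lambda$.

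The truncated summands are bounded by $\lambda(\log m)^d$ and have variance at most $(\log m)^{2d}$. By Lemma~\ref{freedman} with $x=\log^2m$, their average is within $Cm^{-1/2}(\log m)^{d+3}$ of its mean, except with probability $2e^{-\log^2m}$. A union bound over $v$ completes the proof.
\end{proof}

\end{document}
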